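\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\title{A Short Proof of the Excess Risk Bounds for Recurrent Neural Networks in Temporal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recurrent neural networks (RNNs) are widely used to learn the intensity of a temporal point process (TPP). Chen, Fang and Yu proved excess risk bounds for two-layer $\tanh$ RNNs trained on Poisson and Hawkes data. In this paper, we give a short and self-contained proof of their theorem. A typical sequence has $O(\log n)$ events, where $n$ is the sample size, so the first layer can simply store all the event times. The second layer then only has to approximate functions of one variable. This single construction covers all three cases of the theorem. It uses weights of size $\tilde O(\sqrt n)$, requires no stability condition, and improves the rate for general excitation functions. We also recover the four-layer result for nonlinear Hawkes processes, and show that a small change in the argument doubles the exponents.
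\end{abstract}

\section{Introduction}

A temporal point process (TPP) describes events that arrive at random times, and its law is determined by a conditional intensity function \citep{bremaud}. Classical models, such as the self-exciting process of \citet{hawkes}, prescribe the form of this function. Neural models \citep{du,mei} compute it instead from the hidden state of a recurrent neural network (RNN).

\citet{cfy} gave a statistical guarantee for the neural approach. Their main theorem bounds the excess risk of a two-layer RNN-TPP fitted to $n$ independent sequences from a Poisson process, a Hawkes process with exponential excitation, or a Hawkes process with general smooth excitation.\footnote{Theorem numbers and comparisons refer to the arXiv version of June 2024.} We know of no other proof of this theorem. The question here is how much machinery it really requires.

The original proof has four substantial parts.
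(a) \textit{Memory.} The excitation function is split into exponentials and a Fourier series by solving a Vandermonde system. Each term obeys a recursion in up to three variables, and each recursion is simulated by its own subnetwork.
(b) \textit{Approximation by $\tanh$ networks.} The subnetworks come from the theorems of \citet{deryck} for Sobolev functions and multivariate analytic functions.
(c) \textit{Number of events.} Its tail is estimated generation by generation in the branching representation of the process.
(d) \textit{Complexity of the class.} A double induction over layers and events gives a Lipschitz constant, which is then used in a chaining argument.

We replace these parts as follows.
(a) The first layer is a shift register holding the last $O(\log n)$ event times. Its recurrent matrix does not depend on the excitation function, which is never decomposed.
(b) Only univariate approximation remains. We prove what is needed by smoothing with $\tanh'$ and applying Lagrange interpolation.
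(c) A differential inequality compares the number of events with a geometric variable.
(d) A scalar recursion gives a finite net, and Hoeffding's inequality is applied to that net.

Our contributions are the following.

(i) We prove Theorems 1 and 2 of \citet{cfy} in full. No lemma of that paper and no neural approximation theorem is used. Beyond basic analysis, we need only Hoeffding's inequality and the volume bound for covering a ball.

(ii) The proof gives more. For the Hawkes models, the weight bound falls from $(\log n)^{3s^2\log^2n}$ to $\tilde O(\sqrt n)$. For an excitation function $\mu$ with $k$ derivatives, the exponent $\frac{k-1}{2(k+4)}$ improves to $\frac{k}{2(k+1)}$. The condition $\int_0^T\mu<1$ is removed.

(iii) In an addendum that the main proof does not use, we show that the same estimator attains the squares of these rates.

Several ideas come from earlier work. We keep from \citet{cfy} the split into stochastic and approximation errors and the truncation at $O(\log n)$ events. Covering an RNN class through its parameters follows them and \citet{clz}. Storing past inputs in the hidden state is a familiar device in discrete time \citep{gonon,jiao}, as is the use of $\tanh$ near zero as an approximate identity \citep{deryck}. Our observation is that, for TPPs, the truncation makes it affordable to store the \emph{entire} history.

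Section \ref{sec:pre} fixes the setting and Section \ref{sec:main} states the results. Sections \ref{sec:sto} and \ref{sec:app} treat the stochastic and approximation errors. Section \ref{sec:fast} gives the faster rate, and Section \ref{sec:dis} concludes. All proofs are in Sections \ref{sec:pf1} and \ref{sec:pf2}, and the textbook facts they use are stated in Section \ref{sec:supp}.

\section{Preliminaries}\label{sec:pre}

\subsection{Framework Specification}

An event sequence is $S=(t_1,\dots,t_{N_e})$ with $0<t_1<\dots<t_{N_e}\le T$. We put $t_0=0$, $t_{N_e+1}=T$ and $N(t)=\#\{1\le j\le N_e:t_j\le t\}$. The sequence has the predictable intensity $\lambda^*$ if
\begin{equation}\label{eq:comp}
\E\int_0^TH(t)\dd N(t)=\E\int_0^TH(t)\lambda^*(t)\dd t\quad\text{for every predictable }H\ge0 .
\end{equation}
For a candidate intensity $\lambda$, define the loss, the excess loss and the excess risk by
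\[
\loss(\lambda,S)=\int_0^T\lambda(t)\dd t-\sum_{j=1}^{N_e}\log\lambda(t_j),\qquad
Z_\lambda=\loss(\lambda,S)-\loss(\lambda^*,S),\qquad \ER(\lambda)=\E Z_\lambda .
\]
The data are $n$ independent copies of $S$, and $\PP_n$ denotes the average over them. The empirical risk minimizer $\hat\lambda$ is any minimizer of $\PP_n\loss(\lambda,\cdot)$, equivalently of $\PP_nZ_\lambda$, over a class $\F$.

\subsection{RNN Structure}

Let $\sigma=\tanh$, applied entrywise, and let $f(y)=(y\vee l_f)\wedge u_f$. The network has $L$ hidden layers, started from $h^{(l)}(t_0)=0$. For $t\in(t_j,t_{j+1}]$, its input is $h^{(0)}(t)=(t,t-t_j)^\top$, and
\begin{equation}\label{eq:rnn}
\begin{aligned}
h^{(l)}(t)&=\sigma\big(W_x^{(l)}h^{(l-1)}(t)+W_h^{(l)}h^{(l)}(t_j)+b^{(l)}\big),\qquad 1\le l\le L,\\
\lambda_\theta(t)&=f\big(W_x^{(L+1)}h^{(L)}(t)+b^{(L+1)}\big).
\end{aligned}
\end{equation}
Here $\theta$ collects all the matrices and biases, and $\|\theta\|$ is the largest of their spectral norms. The class $\F=\F_{L,D,B,l_f,u_f}$ consists of the $\lambda_\theta$ with hidden widths at most $D$ and $\|\theta\|\le B$. This is the class of \citet{cfy}, who write $B_m$ for $B$. Padding with zeros, we may take every width equal to $D$.

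\begin{remark}
We use only two properties of the input: its first coordinate is $t$, and its norm is at most $2T$. The input $(t,t_j)^\top$ is therefore covered too.
\end{remark}

\subsection{Classical TPPs}

Given a background intensity $\lambda_0$ and an excitation function $\mu$, let
\[
\Lambda(t)=\lambda_0(t)+\sum_{j\ge1:\,t_j<t}\mu(t-t_j).
\]
\textbf{Linear Hawkes process.} Here $\lambda^*=\Lambda$ and $\mu\ge0$. The choice $\mu\equiv0$ gives a Poisson process, and $\mu(t)=\alpha e^{-\beta t}$ gives the vanilla Hawkes process.

\noindent\textbf{Nonlinear Hawkes process.} Here $\lambda^*=\Psi(\Lambda)$ for a link function $\Psi$.

\subsection{Notations}

For an interval $I$, the set $W^{r,\infty}(I,G)$ consists of the continuous functions whose weak derivatives of orders $0,\dots,r$ are bounded by $G$. Throughout, $n\ge3$, $\delta\in(0,1)$, $L\le4$, $D\ge2$ and $B\ge1$, and
\[
\ell=\log(n/\delta),\qquad \xi=\frac{D^2\log(DB)}{n}.
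\]
Note that $\ell\ge1$ and $n\xi\ge1$. We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $T$ and the constants in (H1)--(H3) below. The symbol $\tilde O$ also hides powers of $\ell$.

\section{Main Results}\label{sec:main}

We work with the following assumptions.

(H1) $\lambda_0\in W^{r,\infty}([0,T],B_0)$ and $\mu\in W^{r,\infty}([0,T],C_0)$, where $r\ge1$ is an integer and $C_0\ge0$.

(H2) $\lambda^*=\Lambda$, with $\lambda_0\ge B_1>0$ and $\mu\ge0$.

(H3) $\lambda^*=\Psi(\Lambda)$, where $\Psi$ is $L_\Psi$-Lipschitz and $0<\tilde B_1\le\Psi\le\tilde B_0$.

\noindent We always assume (H1) and one of (H2), (H3). Put $c=B_0\vee C_0$ under (H2) and $c=\tilde B_0$ under (H3). The truncation levels are
\[
K=\lceil2e^{cT}\log n\rceil,\qquad K_\delta=\lceil2e^{cT}\ell\rceil ,
\]
and the clipping levels are
\[
(l_f,u_f)=(B_1\wedge1,\ B_0+C_0K)\ \text{ under (H2)},\qquad (l_f,u_f)=(\tilde B_1\wedge1,\ \tilde B_0)\ \text{ under (H3)}.
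\]
In both cases $u_f\lesssim\log n$, and
\begin{equation}\label{eq:range}
l_f\le\lambda^*(t)\le c\,(1+N(t-))\ \text{ always},\qquad \lambda^*(t)\le u_f\ \text{ if }N_e\le K .
\end{equation}

\begin{theorem}[Linear case]\label{thm:lin}
Assume (H1) and (H2), and let $L=2$. There is a constant $C$, independent of $n$ and $\delta$, such that whenever
\begin{equation}\label{eq:size}
D\ge Cn^{\frac1{2(r+1)}}\log^2n\quad\text{and}\quad B\ge C\sqrt n\log n,
\end{equation}
we have $\ER(\hat\lambda)\lesssim\ell^3\sqrt\xi$ with probability at least $1-\delta$. For the smallest such $D$ and $B$, this bound is $\tilde O(n^{-\frac r{2(r+1)}})$.
\end{theorem}

The main theorem of \citet{cfy} follows by choosing $r$.

\begin{corollary}[Theorem 1 of \citealp{cfy}]\label{cor}
Assume (H2) and $\lambda_0\in W^{s,\infty}([0,T],B_0)$ for an integer $s\ge1$. Let $L=2$ and $l_f=B_1\wedge1$. In each case below, there are $D$, $B$ and $u_f$ of the stated orders for which the risk bound holds with probability at least $1-\delta$.

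(i) (Poisson case) For $\mu\equiv0$, with $D=\tilde O(n^{\frac1{2(s+1)}})$, $B=\tilde O(n^{\frac{s+1}4})$ and $u_f=B_0$,
\[
\ER(\hat\lambda)\le\tilde O\big(n^{-\frac s{2(s+1)}}\big).
\]

(ii) (Vanilla Hawkes case) For $\mu(t)=\alpha e^{-\beta t}$ with $\alpha,\beta>0$, the same bound holds with $D=\tilde O(n^{\frac1{2(s+1)}})$, $B=\tilde O((\log n)^{3s^2\log^2n})$ and $u_f=B_0+O(\log n)$.

(iii) (General case) For $\mu\in W^{k,\infty}([0,T],C_0)$ with an integer $k\ge2$, with $D=\tilde O(n^{\frac12(\frac1{s+1}\vee\frac5{k+4})})$ and $B,u_f$ as in (ii),
\[
\ER(\hat\lambda)\le\tilde O\big(n^{-\frac12(\frac s{s+1}\wedge\frac{k-1}{k+4})}\big).
\]
\end{corollary}

\begin{theorem}[Nonlinear case]\label{thm:non}
Assume (H1) with $r=1$ and (H3), and let $L=4$. Then the conclusion of Theorem \ref{thm:lin} holds. In particular, $\ER(\hat\lambda)\le\tilde O(n^{-1/4})$ with $D=\tilde O(n^{1/4})$ and $B=\tilde O(\sqrt n)$.
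\end{theorem}

This contains Theorem 2 of \citet{cfy}, where $\mu$ is exponential.

Both theorems rest on the usual decomposition. For any $\bar\lambda\in\F$, we have $\PP_nZ_{\hat\lambda}\le\PP_nZ_{\bar\lambda}$, and hence
\begin{equation}\label{eq:dec}
\ER(\hat\lambda)\le\underbrace{2\sup_{\lambda\in\F}|\PP_nZ_\lambda-\ER(\lambda)|}_{\text{stochastic error}}+\underbrace{\ER(\bar\lambda)}_{\text{approximation error}} .
\end{equation}
To pass from intensities to losses, note that $\log$ is $l_f^{-1}$-Lipschitz on $[l_f,\infty)$. So for $\lambda,\lambda'\ge l_f$,
\begin{equation}\label{eq:lip}
|Z_\lambda-Z_{\lambda'}|\le(T+N_e/l_f)\sup_t|\lambda(t)-\lambda'(t)| .
\end{equation}
Since $Z_{\lambda^*}=0$, it follows from \eqref{eq:range} that every $\lambda\in\F$ satisfies
\begin{equation}\label{eq:env}
\sup_t|\lambda(t)-\lambda^*(t)|\lesssim\log n+N_e,\qquad |Z_\lambda|\lesssim(\log n+N_e)^2 .
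\end{equation}

\section{Stochastic Error}\label{sec:sto}

\subsection{Main Variance Term}

\begin{theorem}\label{thm:sto}
With probability at least $1-\delta$, $\ \sup_{\lambda\in\F}|\PP_nZ_\lambda-\ER(\lambda)|\lesssim\ell^3\sqrt\xi$.
\end{theorem}

\subsection{Key Techniques}

Two lemmas reduce the theorem to finitely many bounded variables. The first is the classical comparison with a linear birth (Yule) process. It needs no stability condition, because $T$ is finite.

\begin{lemma}\label{lem:tail}
For every integer $j\ge0$, $\PP(N_e\ge j)\le(1-e^{-cT})^j$. Consequently,
\[
\PP(N_e>K_\delta)\le(\delta/n)^2,\qquad \E\big[(\log n+N_e)^2\one\{N_e>K\}\big]\lesssim\frac{\log^2n}{n}.
\]
\end{lemma}

The second provides a finite net. A crude Lipschitz constant suffices for this, since only its logarithm enters the bound.

\begin{lemma}\label{lem:net}
There is a finite set $\mathcal N\subset\F$ with $\log\#\mathcal N\lesssim\ell n\xi$ and the following property. For each $\lambda\in\F$, some $\lambda'\in\mathcal N$ satisfies $|Z_\lambda-Z_{\lambda'}|\le1/n$ on all sequences with $N_e\le K_\delta$.
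\end{lemma}

\section{Approximation Error}\label{sec:app}

\subsection{Functions of One Variable}

We use the same lemma for $\lambda_0$, $\mu$ and $\Psi$.

\begin{lemma}\label{lem:one}
Let $r,R\ge1$ and $m\ge2$ be integers, and let $g\in W^{r,\infty}(\R,G)$ vanish outside $[-R,R]$. There is a function $\hat g(y)=\sum_{i=1}^da_i\sigma(w_i(y-z_i))$, with $0<w_i\le m$ and $|z_i|\le R$, such that
\[
\sup_{y\in\R}|\hat g(y)-g(y)|\le C_rGRm^{-r},\qquad d\le C_rRm\log m,\qquad\sum_i|a_i|\le C_rGRm^r,
\]
where $C_r$ depends only on $r$.
\end{lemma}

\begin{remark}
The rate itself is not new. For shallow networks with smooth activations it goes back to \citet{mhaskar}. \citet{fu} and \citet{bi} obtain multivariate $L^2$-Sobolev versions with polynomially bounded coefficients, also by discretizing an integral representation. We need the uniform norm and explicit weights, and give a direct proof. Its first step is the finite-difference device from the standard proof of Jackson's theorem \citep[Chapter 7]{devore}.
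\end{remark}

\subsection{Linear Hawkes Case}

Extend $\mu$ so that it vanishes on $[2T,\infty)$. For $t\in(t_j,t_{j+1}]$ with $j\le K$, consider the list
\begin{equation}\label{eq:list}
(v_0,v_1,\dots,v_K)=(t+2T,\ t_j+2T,\ \dots,\ t_1+2T,\ 0,\dots,0).
\end{equation}
If $1\le i\le j$, then $v_0-v_i$ is the age of a past event. If $i>j$, then $v_0-v_i\ge2T$, where $\mu$ vanishes. Therefore
\begin{equation}\label{eq:key}
\Lambda(t)=\lambda_0(v_0-2T)+\sum_{i=1}^K\mu(v_0-v_i).
\end{equation}
The first layer maintains the list by shifting it at each event, and the second layer evaluates \eqref{eq:key} by Lemma \ref{lem:one}. The Poisson and vanilla Hawkes processes need no separate treatment.

\begin{theorem}\label{thm:app}
Assume (H1) and (H2), let $L=2$, and let $C$ in \eqref{eq:size} be large enough. Then some $\bar\lambda\in\F$ satisfies
\begin{equation}\label{eq:app}
\sup_t|\bar\lambda(t)-\lambda^*(t)|\lesssim n^{-\frac r{2(r+1)}}\log^3n\quad\text{on all sequences with }N_e\le K .
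\end{equation}
\end{theorem}

\subsection{Nonlinear Hawkes Case}

One more application of Lemma \ref{lem:one} handles the link function.

\begin{theorem}\label{thm:appnon}
Assume (H1) with $r=1$ and (H3), let $L=4$, and let $C$ in \eqref{eq:size} be large enough. Then some $\bar\lambda\in\F$ satisfies \eqref{eq:app}.
\end{theorem}

\section{Usefulness of the Likelihood Structure}\label{sec:fast}

The results above use the loss only through \eqref{eq:lip}. But $Z_\lambda$ is a log-likelihood ratio, so its mean controls its variance and is quadratic in $\lambda-\lambda^*$. This principle is standard for sieve estimators \citep{wong}; see \citet{yara} for a related analysis of feedforward networks and Poisson processes. Here it squares the rate.

\begin{theorem}\label{thm:fast}
Under the conditions of Theorem \ref{thm:lin} or Theorem \ref{thm:non}, $\ER(\hat\lambda)\lesssim\ell^3\xi$ with probability at least $1-\delta$. For the smallest $D$ and $B$ in \eqref{eq:size}, this bound is $\tilde O(n^{-\frac r{r+1}})$.
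\end{theorem}

\section{Discussion}\label{sec:dis}

On a fixed time window, an RNN-TPP can store its whole history at a logarithmic cost in width. The excess risk bounds then follow from univariate approximation and a union bound.

Two questions remain. First, our constants grow exponentially with $T$, and the register must be as long as the sequence. When $T\to\infty$, compressed states like those of \citet{cfy}, together with a stability condition, may be the better tool. Second, the exponent $r/(r+1)$ in Theorem \ref{thm:fast} is below the usual nonparametric exponent $2r/(2r+1)$. The loss arises because $\F$ has about $D^2$ parameters, while our approximant has only $O(D)$ nonzero ones. We do not know whether the minimizer over the full class can attain the larger exponent.

\bigskip
\begin{center}\textbf{Supplementary Material}\end{center}

\section{Proofs in Sections \ref{sec:main} and \ref{sec:sto}}\label{sec:pf1}

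\subsection{Proof of Lemma \ref{lem:tail}}

Let $p_j(t)=\PP(N(t)\ge j)$ and $q_j(t)=(1-e^{-ct})^j$, so that $p_0=q_0=1$. For $j\ge1$, \eqref{eq:comp} gives
\[
p_j(t)=\int_0^t\E\big[\one\{N(u-)=j-1\}\lambda^*(u)\big]\dd u .
\]
By \eqref{eq:range}, $p_j'\le cj(p_{j-1}-p_j)$ almost everywhere, whereas $q_j'=cj(q_{j-1}-q_j)$. Thus, if $p_{j-1}\le q_{j-1}$, the function $e^{cjt}(p_j-q_j)$ is nonincreasing. It vanishes at $t=0$, so $p_j\le q_j$ by induction.

In particular, $\PP(N_e\ge j)\le\exp(-je^{-cT})$. This gives $\PP(N_e>K_\delta)\le(\delta/n)^2$, $\PP(N_e>K)\le n^{-2}$ and $\E N_e^4\lesssim1$. The last claim follows by the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Lemma \ref{lem:net}}

If $N_e\le K_\delta$, then \eqref{eq:rnn} computes $\lambda_\theta(t)$ in at most $J=L(K_\delta+1)+1\lesssim\ell$ steps. Each step applies a $1$-Lipschitz map to an expression $Wu+W'u'+b$. Each of $u,u'$ is an input, zero, or a hidden vector computed earlier, and so has norm at most $A=\sqrt D+2T$.

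Run this computation with two parameters of norm at most $B$ and at distance at most $\Delta$. Let $e_i$ be the largest distance between corresponding results in the first $i$ steps. Then $e_0=0$ and
\[
e_i\le2Be_{i-1}+(2A+1)\Delta,\qquad\text{so}\qquad e_i\le(2B)^i(2A+1)\Delta .
\]
By \eqref{eq:lip}, it suffices to take a $\Delta$-net of the ball $\{\|\theta\|\le B\}$ with
\[
\Delta^{-1}=n(T+K_\delta/l_f)(2B)^J(2A+1).
\]
The ball has dimension at most $(3L+2)D^2$. Lemma \ref{lem:vol} therefore gives $\log\#\mathcal N\lesssim D^2\log(1+2B/\Delta)\lesssim D^2\ell\log(DB)=\ell n\xi$. \qed

\subsection{Proof of Theorem \ref{thm:sto}}

Let $Y_\lambda=Z_\lambda\one\{N_e\le K_\delta\}$. By \eqref{eq:env}, $|Y_\lambda|\le M$ for all $\lambda\in\F$, where $1\le M\lesssim\ell^2$. By Lemma \ref{lem:tail}, with probability at least $1-\delta/2$, all $n$ sequences have at most $K_\delta$ events. On this event, each $\lambda\in\F$ and its net point $\lambda'$ satisfy
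\begin{equation}\label{eq:transfer}
|\PP_nZ_\lambda-\PP_nY_{\lambda'}|\le1/n,\qquad|\ER(\lambda)-\E Y_{\lambda'}|\lesssim\ell^2/n .
\end{equation}
The second bound uses \eqref{eq:env}, Lemma \ref{lem:tail} and $K_\delta\ge K$.

Put $\tau=\log(4\#\mathcal N/\delta)\lesssim\ell n\xi$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$,
\[
\max_{\lambda'\in\mathcal N}|\PP_nY_{\lambda'}-\E Y_{\lambda'}|\le M\sqrt{2\tau/n}\lesssim\ell^3\sqrt\xi .
\]
Together with \eqref{eq:transfer} and $1/n\le\sqrt\xi$, this proves the theorem. \qed

\subsection{Proof of Theorems \ref{thm:lin} and \ref{thm:non}}

Take $\bar\lambda$ from Theorem \ref{thm:app} or Theorem \ref{thm:appnon}. By \eqref{eq:size}, the right side of \eqref{eq:app} is $\lesssim\ell\sqrt\xi$. Use \eqref{eq:lip} on $\{N_e\le K\}$, and use \eqref{eq:env} with Lemma \ref{lem:tail} on the complement. This gives
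\[
\ER(\bar\lambda)\lesssim K\ell\sqrt\xi+\ell^2/n\lesssim\ell^2\sqrt\xi .
\]
Now apply \eqref{eq:dec} and Theorem \ref{thm:sto}. \qed

\subsection{Proof of Corollary \ref{cor}}

Apply Theorem \ref{thm:lin} with the smallest $D$ and $B$. In (i), take $r=s$ and $C_0=0$, so that $u_f=B_0$. In (ii), take $r=s$ and $C_0=\alpha(1\vee\beta)^s$. In (iii), take $r=s\wedge k$, and note that $\frac1{k+1}\le\frac5{k+4}$ and $\frac k{k+1}\ge\frac{k-1}{k+4}$. In every case $B=O(\sqrt n\log n)$ is within the stated order; in (i) this is because $\frac{s+1}4\ge\frac12$. \qed

\begin{remark}
The conclusions persist if $D$ and $B$ are increased to the full orders listed in Corollary \ref{cor}. Indeed, $\log(DB)$ is then still polylogarithmic in $n$, and $D/\sqrt n$ is the stated rate up to logarithms.
\end{remark}

\section{Proofs in Sections \ref{sec:app} and \ref{sec:fast}}\label{sec:pf2}

\subsection{Proof of Lemma \ref{lem:one}}

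\textbf{Step 1.} Smooth $g$.

Let $U$ have the density $\sigma'/2$, all of whose moments are finite. For $w>0$, integration by parts gives
\begin{equation}\label{eq:int}
g_w(y):=\E\,g(y-U/w)=\frac12\int_{-R}^Rg'(z)\,\sigma(w(y-z))\dd z .
\end{equation}
The $r$-th difference of $g$ satisfies $|\sum_{j=0}^r(-1)^j\binom rjg(y-ju)|\le G|u|^r$. Taking $u=U/m$ and averaging, we get
\[
\sup_y\Big|g(y)-\sum_{j=1}^r(-1)^{j+1}\binom rjg_{m/j}(y)\Big|\le G\,\E|U|^r\,m^{-r}.
\]
It therefore suffices to approximate each $g_w$, $0<w\le m$, within the bounds of the lemma.

\medskip\noindent\textbf{Step 2.} Replace the integral by a sum.

Let $q=\lceil r\log_2m\rceil$, and cut $[-R,R]$ into $8Rm$ cells of length $1/(4m)$. On a cell $I$, take $q+1$ equally spaced nodes $z_0,\dots,z_q$, including the endpoints, with Lagrange basis $P_0,\dots,P_q$. In \eqref{eq:int}, replace $z\mapsto\sigma(w(y-z))$ by its interpolant at these nodes. The contribution of $I$ becomes
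\[
\sum_{\nu=0}^qa_\nu\sigma(w(y-z_\nu)),\qquad a_\nu=\frac12\int_Ig'(z)P_\nu(z)\dd z .
\]
Summing over the cells gives a network with $8Rm(q+1)$ neurons.

We have $|\tanh|\le1$ on the strip $|\operatorname{Im}z|\le\pi/4$. Cauchy's estimate on discs of radius $1/2$ gives $|\sigma^{(q+1)}|\le2^{q+1}(q+1)!$ on $\R$. For every $y\in\R$, the interpolation error is thus at most $(2w)^{q+1}(4m)^{-(q+1)}\le2^{-q}\le m^{-r}$. So the network is uniformly within $GRm^{-r}$ of $g_w$.

To bound the coefficients, rescale the nodes to $0,\dots,q$. The distances from a point of $[0,q]$ to the nodes are, in increasing order, at most $1,1,2,\dots,q$. Hence $|P_\nu|\le q!/(\nu!(q-\nu)!)$ on $I$, and $\sum_\nu|P_\nu|\le2^q\le2m^r$. The absolute values of all the coefficients therefore sum to at most $2GRm^r$. \qed

\subsection{Proof of Theorem \ref{thm:app}}

Let $m=\lceil n^{1/(2(r+1))}\rceil$ and $\eta=m^{-r/2}$. Continue $\lambda_0$ and $\mu$ beyond $0$ and $T$ by their Taylor polynomials of degree $r-1$. Then multiply them by a fixed smooth function that equals $1$ on $[0,T]$ and vanishes outside $(-T,2T)$. The extensions lie in $W^{r,\infty}(\R,G)$ with $G\lesssim1$, and \eqref{eq:key} holds. Let $\hat\lambda_0$ and $\hat\mu$ be their approximants from Lemma \ref{lem:one}, with $R=\lceil2T\rceil$. Consider any sequence with $N_e\le K$.

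\medskip\noindent\textbf{Step 1.} Store the event times.

The first layer has neurons $u_0,\dots,u_K$, defined for $t\in(t_j,t_{j+1}]$ by
\[
u_0(t)=\sigma(\eta(t+2T)),\qquad u_i(t)=\sigma(u_{i-1}(t_j)),\quad1\le i\le K .
\]
This has the form \eqref{eq:rnn}, with $W_h^{(1)}$ the shift matrix. The initial state is zero and $\sigma(0)=0$. By induction on $j$, the value $u_i(t)$ is therefore the $(i+1)$-fold iterate of $\sigma$ at $\eta v_i$, where $v_i\in[0,3T]$ is given by \eqref{eq:list}. Since $|\sigma(y)|\le|y|$ and $|\sigma(y)-y|\le|y|^3/3$, the numbers $\hat v_i=u_i(t)/\eta$ satisfy
\[
|\hat v_i-v_i|\le(K+1)\eta^2(3T)^3/3\lesssim Km^{-r}.
\]

\noindent\textbf{Step 2.} Evaluate \eqref{eq:key}.

Define
\[
\hat\Lambda(t)=\hat\lambda_0(\hat v_0-2T)+\sum_{i=1}^K\hat\mu(\hat v_0-\hat v_i).
\]
This is a linear combination of neurons whose arguments are affine in $u_0(t),\dots,u_K(t)$. These neurons form the second layer, with $W_h^{(2)}=0$. The error bound of Lemma \ref{lem:one} holds on all of $\R$, and $\lambda_0$ and $\mu$ are $G$-Lipschitz. So each of the $K+1$ terms differs from its counterpart in \eqref{eq:key} by $\lesssim Km^{-r}$, and
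\begin{equation}\label{eq:Lam}
|\hat\Lambda(t)-\Lambda(t)|\lesssim K^2m^{-r}.
\end{equation}
Let $\bar\lambda=f(\hat\Lambda)$. By \eqref{eq:range}, $\lambda^*=\Lambda$ lies in $[l_f,u_f]$, so clipping does not increase the error. This proves \eqref{eq:app}.

\medskip\noindent\textbf{Step 3.} Check that $\bar\lambda\in\F$.

The widths are $K+1$ and $d_2\lesssim Km\log m\lesssim m\log^2n$. The parameters of the first layer have norm $\lesssim1$. Each row of $W_x^{(2)}$ has at most two nonzero entries, of size at most $m/\eta$, and the entries of $b^{(2)}$ are $\lesssim m$. Both therefore have norm
\[
\lesssim\sqrt{d_2}\,m/\eta\lesssim m^{(r+3)/2}\log n .
\]
The output weights have norm $\lesssim Km^r$, and the output bias is zero. Since $r\ge1$, we obtain $\|\theta\|\lesssim m^{r+1}\log n\lesssim\sqrt n\log n$. Hence $\bar\lambda\in\F$ under \eqref{eq:size}. \qed

\subsection{Proof of Theorem \ref{thm:appnon}}

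Keep the two layers above, with $r=1$; the estimate \eqref{eq:Lam} did not use (H2). If $N_e\le K$, then $|\Lambda|\le R_0:=\lceil B_0+C_0K\rceil$. Let $g(y)=\Psi(y)\big(1\wedge(R_0+1-|y|)_+\big)$. Then $g\in W^{1,\infty}(\R,\tilde B_0+L_\Psi)$ and $g(\Lambda)=\lambda^*$. Take $\hat g$ from Lemma \ref{lem:one}, with $R=R_0+1\lesssim K$.

The third layer is the single neuron $\sigma(\eta\hat\Lambda)$. The number $y=\sigma(\eta\hat\Lambda)/\eta$ satisfies
\[
|y-\Lambda|\le|\hat\Lambda-\Lambda|+\eta^2R_0^3/3\lesssim K^3/m .
\]
The fourth layer consists of the neurons of $\hat g(y)$, and we set $\bar\lambda=f(\hat g(y))$. By \eqref{eq:range},
\[
|\bar\lambda-\lambda^*|\le|\hat g(y)-g(y)|+|g(y)-g(\Lambda)|\lesssim K^3/m,
\]
which is \eqref{eq:app}.

The weights of the third layer are $\eta$ times the former output weights. The fourth layer has $\lesssim m\log^2n$ neurons, each with one weight of size at most $m^{3/2}$ and a bias of size $\lesssim Km\lesssim m^{3/2}$. The new output weights have norm $\lesssim Km$. Thus $\|\theta\|\lesssim m^2\log n\lesssim\sqrt n\log n$, and $\bar\lambda\in\F$. \qed

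\subsection{Proof of Theorem \ref{thm:fast}}

\textbf{Step 1.} Bound the approximation error.

Let $\bar\lambda$ satisfy \eqref{eq:app}. Apply \eqref{eq:comp} to the positive and negative parts of $\log(\lambda^*/\bar\lambda)$; both expectations are finite by Lemma \ref{lem:tail}. Since $\log y\le y-1$,
\[
\ER(\bar\lambda)=\E\int_0^T\Big(\bar\lambda-\lambda^*+\lambda^*\log\frac{\lambda^*}{\bar\lambda}\Big)\dd t\le\E\int_0^T\frac{(\bar\lambda-\lambda^*)^2}{\bar\lambda}\dd t\lesssim\ell^2\xi .
\]
The last step uses \eqref{eq:app} on $\{N_e\le K\}$, and \eqref{eq:env} with Lemma \ref{lem:tail} on the complement.

\medskip\noindent\textbf{Step 2.} Bound the stochastic error.

Keep $M$ and $\tau$ from the proof of Theorem \ref{thm:sto}, and let $Y=Y_{\lambda'}$ with $\lambda'\in\mathcal N$. Lemmas \ref{lem:tail} and \ref{lem:lr} give $\E e^{-Y}\le1+1/n$. For all real $y$,
\[
y^2\le(2+|y|)(e^{-y}-1+y).
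\]
For $y\le0$ this follows from the exponential series, and for $y\ge0$ it rearranges to $\tanh(y/2)\le y/2$. Hence $\E Y^2\le(2+M)(\E Y+1/n)$. By Bernstein's inequality, with probability at least $1-\delta/2$, every $\lambda'\in\mathcal N$ satisfies
\[
|\PP_nY-\E Y|\le\sqrt{2\tau\E Y^2/n}+M\tau/n\le\tfrac12(\E Y+1/n)+(2+2M)\tau/n .
\]
Combine this with \eqref{eq:transfer}. For some $\zeta\lesssim\ell^3\xi$, with probability at least $1-\delta$, we have $|\PP_nZ_\lambda-\ER(\lambda)|\le\frac12\ER(\lambda)+\zeta$ for all $\lambda\in\F$. On that event,
\[
\tfrac12\ER(\hat\lambda)\le\PP_nZ_{\hat\lambda}+\zeta\le\PP_nZ_{\bar\lambda}+\zeta\le\tfrac32\ER(\bar\lambda)+2\zeta ,
\]
and Step 1 completes the proof. \qed

\section{Supporting Lemmas}\label{sec:supp}

The following facts are quoted from textbooks. Bernstein's inequality and Lemma \ref{lem:lr} are used only for Theorem \ref{thm:fast}.

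\begin{lemma}[{\citealp[Lemma 5.7]{wainwright}}]\label{lem:vol}
A ball of radius $B$ in a $p$-dimensional normed space contains a $\Delta$-net of itself with at most $(1+2B/\Delta)^p$ points.
\end{lemma}

\begin{lemma}[{\citealp[Theorems 2.8 and 2.10]{blm}}]
Let $\PP_nY$ be the average of $n$ independent copies of a variable $Y$ with $|Y|\le M$, and let $\tau>0$. Each of the following holds with probability at least $1-2e^{-\tau}$:
\begin{align*}
|\PP_nY-\E Y|&\le M\sqrt{2\tau/n}&&\text{(Hoeffding)},\\
|\PP_nY-\E Y|&\le\sqrt{2\tau\E Y^2/n}+M\tau/n&&\text{(Bernstein)}.
\end{align*}
\end{lemma}

\begin{lemma}[{\citealp[Section VI.2]{bremaud}}]\label{lem:lr}
Let the true intensity $\lambda^*$ and the process $\lambda$ be positive, predictable and almost surely integrable on $[0,T]$. Then the likelihood ratio $e^{-Z_\lambda}$ is the terminal value of a nonnegative local martingale started at $1$. In particular, $\E e^{-Z_\lambda}\le1$.
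\end{lemma}

\end{document}
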